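\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ve}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Bx}{\operatorname{Box}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}

\begin{document}

\title{Accelerated Direct Search with a Fixed Set of Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study direct search methods which minimize a smooth convex function of $n$ variables by polling a fixed positive spanning set, have no search step, and move only on sufficient decrease. Kone\v{c}n\'y and Richt\'arik showed that one such method finds an $\epsilon$-solution in $O(n^2/\epsilon)$ function evaluations, and in $O(n^2\kappa\log(1/\epsilon))$ evaluations if the function is strongly convex with condition number $\kappa$. Randomization is known to save a factor of $n$.

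We give a deterministic method of this kind which needs only $\tilde O(n/\sqrt{\epsilon})$ (resp.\ $\tilde O(n\sqrt{\kappa}\log(1/\epsilon))$) evaluations. It uses $\tilde O(n)$ directions, listed in advance, each with at most two nonzero entries. We prove that no fixed set of polynomial size allows a better factor than $n/\sqrt\epsilon$ (resp.\ $n\sqrt\kappa$), up to logarithms. Acceleration remains possible if every successful trial point must be accepted: in the convex case, $\tilde O(\min\{n\epsilon^{-3/4},n^{3/2}\epsilon^{-1/2}\})$ evaluations then suffice.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[\min_{x\in\R^n}f(x),\]
where $n\ge2$, $f$ is convex with an $L$-Lipschitz gradient, and only values of $f$ are available. Let $x_*$ be a minimizer, let $f^*=f(x_*)$, and let $R$ bound the distance from $x_*$ to the points of the initial level set. We count the evaluations needed to reach $f(x)-f^*\le\epsilon$ in terms of
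\[Q\eqdef LR^2/\epsilon .\]
If $f$ is $\lambda$-strongly convex, we write $\kappa=L/\lambda$. The symbol $\tilde O$ hides powers of $\log(nQ)$ or $\log(n\kappa)$.

Direct search for convex problems was first given complexity bounds by Dodangeh and Vicente \cite{DV}. Kone\v{c}n\'y and Richt\'arik \cite{KR} obtained the bounds $O(n^2Q)$ and $O(n^2\kappa\log(1/\epsilon))$ for their simplified direct search (SDS), run with the directions $D_+=\{\pm e_1,\dots,\pm e_n\}$ and the best forcing constant. Dodangeh, Vicente and Zhang \cite{DVZ} showed that no positive spanning set lowers the factor $n^2$ in bounds of this type. Random directions \cite{GRVZ} do lower it to $n$; see \cite{SMG,BGR,survey} for the convex case. All of these bounds are linear in $Q$ or $\kappa$.

\subsection{Acceleration of direct search}

Fix a finite set $D$ of unit vectors and a forcing constant $c\ge0$. A \emph{poll method} keeps a current point $x$, the \emph{incumbent}, and obeys two rules.
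\begin{itemize}
\item Apart from the starting point $x_0$, it evaluates $f$ only at \emph{trial points} $x+\alpha d$, with $\alpha>0$ and $d\in D$. It may use earlier function values to choose $\alpha$ and $d$.
\item It may move to a trial point only if that point is \emph{successful}: $f(x+\alpha d)\le f(x)-c\alpha^2$.
\end{itemize}
The output is the last incumbent. The method is \emph{opportunistic} if it immediately accepts every successful trial point. SDS is the poll method which halves $\alpha$ whenever all directions fail.

It was noted in \cite{KR} that no deterministic direct search method was known to attain the accelerated bound $O(n/\sqrt\epsilon)$. If search steps or arbitrary directions are allowed, one can build in an accelerated method, even when only comparisons are available \cite{RM}. A poll method, however, can neither step along a momentum direction nor evaluate $f$ at an arbitrary extrapolated point. This leads to our question:
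\begin{quote}
Can a method be accelerated if it only looks along a short, fixed list of directions from its current point, and never goes uphill?
\end{quote}
We show that it can.

\subsection{Outline}

Section~\ref{sec:contrib} summarizes the results. Section~\ref{sec:steps} introduces the directions and the basic steps, Section~\ref{sec:init} the initialization, and Section~\ref{sec:methods} the two methods. The complexity theorems and the lower bound are proved in Section~\ref{sec:main}. Section~\ref{sec:concl} concludes.

\section{Contributions}\label{sec:contrib}

\textbf{1. Accelerated bounds.} Our first method, \emph{accelerated direct search} (ADS), is a deterministic poll method. Up to logarithms, it improves the convex and strongly convex bounds of \cite{KR} by the factors $n\sqrt Q$ and $n\sqrt\kappa$. It improves the randomized bounds by $\sqrt Q$ and $\sqrt\kappa$. See Table~\ref{tab}.

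\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Method & Function evaluations & Source\\\hline
SDS & $O(n^2Q)$ & \cite{KR}\\
Randomized direct search & $\tilde O(nQ)$ & \cite{SMG,BGR,survey}\\
ODS (opportunistic) & $\tilde O(\min\{nQ^{3/4},\,n^{3/2}Q^{1/2}\})$ & Theorem~\ref{thm:cvx}\\
ADS & $\tilde O(nQ^{1/2})$ & Theorem~\ref{thm:cvx}\\
Any poll method with $n\ge5\ln(2|D|)$ & $\Omega(nQ^{1/2}/\log|D|)$ & Theorem~\ref{thm:lower}\\\hline
\end{tabular}
\caption{The convex case. For the cost of halving the error in the strongly convex case, replace $Q$ by $\kappa$.}\label{tab}
\end{table}

\textbf{2. Opportunistic polling.} ADS declines some successful trial points. Our second method, \emph{opportunistic direct search} (ODS), never does. Its bound also has a lower order in $Q$ than the deterministic and randomized bounds above.

\textbf{3. A matching lower bound.} Our lower bound is geometric, and holds even if $f$ is known to the method. It keeps growing when $Q>n^2$, where unrestricted derivative-free methods need only $\tilde O(n^2)$ evaluations (see \cite{RM}).

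\textbf{4. Scope.} Unlike SDS, our methods are given $L$ and $R$ (or $L$, $\lambda$ and a bound on the initial error), and compute stepsizes from exact function values. The set $D$ depends only on $n$ and $Q$ (or $\kappa$), and its size is logarithmic in the latter. We need stepsize increases and a small forcing constant; Section~\ref{sec:lower} shows that neither can be avoided. The constants are not optimized, and we make no claim of practical efficiency. We do not improve the nonconvex bound of \cite{KR}.

\textbf{5. Wider context.} Outside the class of poll methods, accelerated rates are known for random gradient estimates \cite{NS}, for comparison oracles \cite{LGK,RM}, and for pursuit over a dictionary \cite{Loc}. These methods use extrapolated points or directions constructed from $f$. To our knowledge, no accelerated bound was known for poll methods.

Several of our ingredients are borrowed. Stepping to the far end of a chord is over-relaxation, as in the reflection method of Motzkin and Schoenberg \cite{MS}. The potential in Lemma~\ref{lem:reflect} comes from Radzik's analysis of Newton's method \cite{Rad}. ADS tracks Nesterov's method \cite{Nes}; the rate estimate in Lemma~\ref{lem:ads} follows \cite{BT,SLB}, and the energy used there is standard \cite{CD}. The outer loop of ODS follows accelerated methods with line search \cite{NGGD} and their combination with cutting planes \cite{BL}. What we add is a way of carrying out such schemes by downhill steps along fixed directions.

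\section{Directions and basic steps}\label{sec:steps}

\subsection{The set of directions}

We write $B(x,r)$ for the closed Euclidean ball.

\begin{ass}[Objective]\label{ass:f}
$f$ is convex, $\nabla f$ is $L$-Lipschitz, and the level set $X\eqdef\{x:f(x)\le f(x_0)\}$ lies in $B(x_*,R)$ for a minimizer $x_*$.
\end{ass}

\begin{ass}[Parameters]\label{ass:D}
$Q\ge4$, and $\eta$ is the largest integer power of two with $\eta\le1/(1000nQ)$. The forcing constant satisfies $0\le c\le\eta^{21}L$, and
\[D=D_+\cup\left\{\frac{\pm e_1\pm2^ke_j}{\sqrt{1+4^k}}\;:\;2\le j\le n,\ k\in\mathbb Z,\ \eta^{10}\le2^k\le\eta^{-10}\right\}.\]
\end{ass}

The two signs are independent. Thus $D$ is a positive spanning set with $|D|=O(n\Lambda)$, where $\Lambda\eqdef\log(nQ)$.

Both assumptions are in force in all lemmas. Replacing $f$ by $f(R\,\cdot)/(LR^2)$ and $c$ by $c/L$, we state the algorithms and lemmas for $L=R=1$. Then $X$ has diameter at most $2$, $\|\nabla f\|\le1$ on $X$, $f(x_0)-f^*\le1/2$, and the target accuracy is $1/Q$. All incumbents lie in $X$. Throughout,
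\[h\eqdef\eta^9,\qquad\nu\eqdef\eta^{20},\qquad\delta\in[1/Q,1/4],\qquad\text{so that}\quad\eta\le\frac{\delta}{1000n}\le\frac1{8000}.\]
To \emph{poll} a trial point means to evaluate it and to accept it if it is successful.

For $x\in X$, define the \emph{margin} $M(x,w)\eqdef\ve{\nabla f(x)}{x-w}$. It is affine and $1$-Lipschitz in $w$. A standard inequality for smooth convex functions \cite[Theorem 2.1.5]{Nes} reads
\begin{equation}\label{eq:margin}
M(x,w)\ge f(x)-f(w)+\tfrac12\|\nabla f(x)-\nabla f(w)\|^2 .
\end{equation}

\subsection{Reflections}

Our basic step crosses the current level set while decreasing $f$ as \emph{little} as possible. It approaches the far end of the chord from outside, so that no point deep inside is ever polled.

\begin{algorithm}[H]
\begin{enumerate}
\item INPUT: $d\in D$. Let $\varphi(\alpha)=f(x+\alpha d)-f(x)+c\alpha^2$.
\item Poll along $d$ with stepsizes $\alpha_0=4$ and $\alpha_1=3$. (Both fail, as the points lie outside $X$.)
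\item For $k=1,2,\dots$, set
\[\gamma_k=\frac{\varphi(\alpha_{k-1})-\varphi(\alpha_k)}{\alpha_{k-1}-\alpha_k},\qquad\alpha_{k+1}=\alpha_k-\frac{\varphi(\alpha_k)+\nu}{\gamma_k}.\]
If $\alpha_{k+1}\le0$, stop. Otherwise poll $x+\alpha_{k+1}d$, and stop if it is successful.
\end{enumerate}
\caption{Reflect$(d)$}
\end{algorithm}

For a vector $v$ that is not normalized, Reflect$(v)$ means Reflect$(v/\|v\|)$.

\begin{lem}\label{lem:reflect}
Reflect$(d)$ uses $O(\Lambda)$ evaluations and ends at $x^+=x+\alpha d$ with $0\le\alpha\le2$. Every $w=x+\beta d$ with $\beta\ge\alpha$, including $x^+$ itself, satisfies
\[f(w)\ge f(x)-2\nu,\qquad M(x^+,w)\le2\eta^{10}\|w-x^+\|.\]
\end{lem}

\begin{proof}
The function $\varphi$ is convex and $\varphi(0)=0$. If $\alpha_k>0$ fails, then $\gamma_k\ge\varphi(\alpha_k)/\alpha_k>0$, so the stepsizes decrease. Put $\psi_k=\varphi(\alpha_k)+\nu>\nu$. If $\alpha_{k+1}>0$ also fails, then $\gamma_{k+1}/\gamma_k+\psi_{k+1}/\psi_k=1$, and hence $\psi_{k+1}\gamma_{k+1}\le\psi_k\gamma_k/4$. Moreover, $\alpha_{k+1}>0$ requires $\psi_k/\gamma_k<3$, and hence $\psi_k\gamma_k>\nu^2/3$. Smoothness gives $\psi_1,\gamma_1\le13$, so there are $O(\log(1/\nu))=O(\Lambda)$ iterations.

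Let $k$ be the last iteration, so that $\alpha=\max\{\alpha_{k+1},0\}$. Since $x^+\in X$, we have $\alpha\le2$. For $\beta\in[\alpha,\alpha_k]$, convexity gives $\varphi(\beta)\ge\varphi(\alpha_k)+\gamma_k(\beta-\alpha_k)\ge-\nu$. For $\beta\ge\alpha_k$ it gives $\varphi(\beta)>0$. The first inequality follows, because $c\beta^2\le\nu$ if $\beta\le2$, and $w\notin X$ if $\beta>2$.

Finally, if $\ve{\nabla f(x^+)}{d}=-t<0$, then $f(x^++td)\le f(x)-t^2/2$. The first inequality forces $t\le2\sqrt\nu=2\eta^{10}$, which gives the second.
\end{proof}

\subsection{Moving along a level set}

Think of $e_1$ as vertical. By bouncing between the top and the bottom of the level set along tilted directions, the incumbent can drift horizontally, even in a direction which is locally uphill. The next routine makes one such bounce. If it gives up, it leaves the incumbent at a point with a small margin; ODS will make use of this.

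\begin{algorithm}[H]
\begin{enumerate}
\item INPUT: a point $w$ with $x=w+av$, where $a\ge0$ and $v\in\{\pm e_1\}$; a vector $e\in\{\pm e_2,\dots,\pm e_n\}$; a length $s\ge h$. If $a<h$, abort.
\item Let $\theta'$ be the power of two in $(\frac s{2a},\frac sa]$, and let $\alpha=h/20$. For $d=v$ and then for $d=(v+\theta'e)/\|v+\theta'e\|$, poll $x+\alpha d$, and abort if $f(x+\alpha d)-f(x)<\alpha h/10$.
\item Call Reflect$(-v)$, arriving at $x'=w-a'v$. If $a'<0$, abort.
\item Let $\ell=a+a'$, and let $\theta$ be the power of two in $(\frac s{6\ell},\frac s{3\ell}]$. Call Reflect$(v+\theta e)$, arriving at $x''=w+bv+\rho e$. If $\rho<s/7$, abort.
\end{enumerate}
\caption{Shift$(w,e,s)$}
\end{algorithm}

\begin{lem}\label{lem:shift}
Let the segment $I=[w-se,w+se]$ lie in $B(x_*,9)$. Then Shift$(w,e,s)$ uses only directions from $D$ and makes $O(\Lambda)$ evaluations.
\begin{itemize}
\item[(i)] If it does not abort, then $s/7\le\rho\le s$, and $f$ decreases by at most $4\nu$.
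\item[(ii)] If it aborts with incumbent $p$, then $M(p,w')\le2h$ for some $w'\in I$, and $f$ decreases by at most $h$.
\end{itemize}
\end{lem}

\begin{proof}
Every incumbent is within distance $10$ of every point of $B(x_*,9)$. When the tilts are chosen, we have $h\le s\le9$, $h\le a\le10$ and $h\le\ell\le2$. Hence $\theta,\theta'\in[h/20,9/h]\subset[\eta^{10},\eta^{-10}]$. The bounds on the cost and on the decrease follow from Lemma~\ref{lem:reflect} and from $\alpha=h/20$. We now go through the steps.

\emph{Step 1.} On abort, $M(x,w)\le a<h$.

\emph{Step 2.} Each $d$ is a positive multiple of $x-w'$, where $w'=w$ or $w'=w-a\theta'e$, and both points lie in $I$. On abort, convexity gives $\ve{\nabla f(x)}d<h/10$, so $M(x,w')<h$. If the trial point was accepted, the margin changes by at most $11\alpha<h$. Without an abort, both trial points fail, and smoothness gives $\ve{\nabla f(x)}d\ge h/10-\alpha/2$. Thus
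\begin{equation}\label{eq:ascent}
\ve{\nabla f(x)}v>0,\qquad\ve{\nabla f(x)}{v+\theta'e}>0 .
\end{equation}

\emph{Step 3.} If $a'<0$, then $w$ lies beyond $x'$ on the ray, so $M(x',w)\le20\eta^{10}<h$.

\emph{Step 4.} Here $\rho=\theta(b+a')\ge0$ and
\[x''-x=\frac\rho{\theta'}(v+\theta'e)+\Big(b-a-\frac\rho{\theta'}\Big)v .\]
Since $\ve{\nabla f(x)}{x''-x}\le f(x'')-f(x)\le0$, \eqref{eq:ascent} implies $b-a\le\rho/\theta'\le2\ell\rho/s$. Therefore $\rho\le\theta\ell(1+2\rho/s)\le(s+2\rho)/3$, that is, $\rho\le s$. This proves (i).

Now suppose $\rho<s/7$. Let $\omega=\theta\ell/(s+\theta a)$, which lies in $(1/7,1/3]$. Since $\omega s=\theta((1-\omega)a+a')$, the point $z=(1-\omega)x+\omega(w+se)$ lies on the ray from $x'$ along $v+\theta e$. Since $\omega s>\rho$, it lies beyond $x''$. Hence $M(x'',z)\le20\eta^{10}$, while $M(x'',x)\ge-4\nu$ by \eqref{eq:margin}. As the margin is affine, $M(x'',w+se)\le7(20\eta^{10}+4\nu)<h$.
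\end{proof}

We say that $x$ is \emph{over} $y$ if $|x_j-y_j|\le h$ for all coordinates $j\ge2$. Let $\Bx(y,y')$ be the axis-parallel box with opposite corners $y$ and $y'$. Note that
\begin{equation}\label{eq:box}
\Bx(y,y')\subset B(y',\|y-y'\|).
\end{equation}

\begin{algorithm}[H]
\begin{enumerate}
\item INPUT: points $y,y'$, with the incumbent $x$ over $y$. Set $x^{\rm old}=x$.
\item For $j=2,\dots,n$: while $|y'_j-x_j|>h$, call Shift$(w,e,s)$ with
\[w=(y'_1,x_2,\dots,x_n),\quad e=\operatorname{sign}(y'_j-x_j)e_j,\quad s=\min\{h+|x_j-x_j^{\rm old}|,\ |y'_j-x_j|\}.\]
Abort as soon as a call aborts.
\end{enumerate}
\caption{Align$(y,y')$}
\end{algorithm}

\begin{lem}\label{lem:align}
Let $\Bx(y,y')\subset B(x_*,8)$, and let $y$ and $y'$ differ in $k$ coordinates. Then Align$(y,y')$ uses $O(k\Lambda^2)$ evaluations and decreases $f$ by at most $\eta^8$. It either ends over $y'$, or aborts at an incumbent $p$ with $M(p,w)\le\eta^8$ for some $w\in\Bx(y,y')$. In particular, it does not abort if $f\le f(x^{\rm old})-3\eta^8$ on the box.
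\end{lem}

\begin{proof}
A completed shift changes only $x_1$ and $x_j$, and never takes $x_j$ past $y'_j$. So every coordinate of $w\pm se$ is within $2h$ of its range in the box. Each segment $I$ is therefore within $2\sqrt nh$ of the box, and Lemma~\ref{lem:shift} applies.

A coordinate with $y_j=y'_j$ needs no shift. For any other coordinate, each completed shift multiplies $h+|x_j-x_j^{\rm old}|$ by at least $8/7$, or multiplies $|y'_j-x_j|$ by at most $6/7$. Both quantities lie in $[h,10]$ while the loop runs. So the coordinate needs at most $2\log_{8/7}(10/h)+2$ shifts, a number which is $O(\Lambda)$ and at most $1/\eta$. The total decrease is at most $4n\nu/\eta+h\le\eta^8$. On abort, some point of the box has margin at most $2h+2\sqrt nh\le\eta^8$. The last claim follows from \eqref{eq:margin}.
\end{proof}

\section{Initialization}\label{sec:init}

To start bouncing, the incumbent has to be over a point with a clearly smaller function value. The following procedure arranges this.

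\begin{algorithm}[H]
\begin{enumerate}
\item For $i=1,\dots,n$, poll $x+\eta^6e_i$, and let $\hat g_i$ be the corresponding difference quotient. Call the resulting incumbent $\bar x$. If $\|\hat g\|\le\delta/2$, halt.
\item Let $j$ maximize $|\hat g_j|$, and choose $\sigma_i\in\{\pm1\}$ with $\sigma_i\hat g_i\le0$. If $j=1$, set $t=2$. Otherwise call Reflect$(v)$ with $v=\sigma_1e_1+\eta\sigma_je_j$, arriving at $\bar x+tv$.
\item Set $y=\bar x+t\eta\sigma_je_j$ and $w_0=\bar x-\hat g$. Call Align$(y,w_0)$.
\end{enumerate}
\caption{Initialize$(\delta)$}
\end{algorithm}

\begin{lem}\label{lem:init}
Initialize$(\delta)$ uses $O(n\Lambda^2)$ evaluations.
\begin{itemize}
\item[(i)] Every incumbent $p$ of Step 1, including the first and the last, satisfies $\|p-\bar x\|\le\eta^5$ and $\|\hat g-\nabla f(p)\|\le\eta^5$.
\item[(ii)] If the procedure halts in Step 1, then $f(\bar x)-f^*\le\delta$.
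\item[(iii)] Otherwise it ends over $w_0$, with value at least $f(\bar x)-2\eta^8$, and $f(w_0)\le f(\bar x)-\delta^2/10$.
\end{itemize}
\end{lem}

\begin{proof}
The incumbents of Step 1 are within $\sqrt n\eta^6$ of each other. So $\|\hat g-\nabla f(p)\|\le\sqrt n(\frac12+\sqrt n)\eta^6\le\eta^5$, which gives (i). Put $g=\nabla f(\bar x)$. Part (ii) follows from $f(\bar x)-f^*\le\|g\|$.

In case (iii) we have $\sigma_jg_j\le-\delta/(2\sqrt n)+\eta^5\le-4\eta$. If $j\ne1$, then $\ve gv\le\eta^5-4\eta^2$, and so $f(\bar x+\eta^2v)\le f(\bar x)-2\eta^4<f(\bar x)-2\nu$. Lemma~\ref{lem:reflect} now gives $\eta^2\le t\le2$, which also holds if $j=1$. In both cases Step 2 ends over $y$.

By smoothness, $f(w)\le f(\bar x)+q(w)$, where $q(w)=\frac12\|w-(\bar x-g)\|^2-\frac12\|g\|^2$. We have
\[q(y)\le-4t\eta^2+t^2\eta^2/2\le-3\eta^4 ,\]
and in particular $r\eqdef\|y-(\bar x-g)\|\le1$. By \eqref{eq:box} and (i), every $w\in\Bx(y,w_0)$ satisfies $\|w-(\bar x-g)\|\le r+2\eta^5$, so $q(w)\le-2\eta^4$. Hence Align does not abort, and Lemmas~\ref{lem:reflect} and~\ref{lem:align} bound the cost and the decrease. Finally, $\|g\|\ge0.49\delta$ gives $q(w_0)\le(\eta^{10}-\|g\|^2)/2\le-\delta^2/10$.
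\end{proof}

\section{The methods}\label{sec:methods}

When $x$ is over $y$, we write $\hat y=(y_1,x_2,\dots,x_n)$. Unless it equals $x$, this is a trial point along $\pm e_1$. It satisfies $\|\hat y-y\|\le\sqrt nh$.

\subsection{Accelerated direct search}

To \emph{read} $y$ means to evaluate $f(\hat y)$ without moving. ADS keeps its incumbent over the iterates of Nesterov's method, reads the values which that method needs, and descends at the end.

\begin{algorithm}[H]
\begin{enumerate}
\item Set $\delta=1/Q$ and $N=\lceil2/\sqrt\delta\,\rceil$. Call Initialize$(\delta)$, and stop if it halts. Set $u^0=y^0=w_0$.
\item For $k=0,\dots,N-1$:
\begin{itemize}
\item Read $y^k$. For each $j=1,\dots,n$, call Align$(y^k,y^k+\eta^4e_j)$, read $y^k+\eta^4e_j$, and call Align$(y^k+\eta^4e_j,y^k)$. Let $g^k$ be the vector of difference quotients of the readings.
\item Set $u^{k+1}=y^k-g^k$ and $y^{k+1}=u^{k+1}+\frac k{k+3}(u^{k+1}-u^k)$.
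\item Call Align$(y^k,u^k)$, Align$(u^k,u^{k+1})$ and Align$(u^{k+1},y^{k+1})$.
\end{itemize}
\item Call Align$(y^N,u^N)$, and poll $\hat u^N$.
\end{enumerate}
\caption{Accelerated direct search (ADS)}
\end{algorithm}

\subsection{Opportunistic direct search}

An opportunistic method cannot read values inside the level set. Instead, ODS travels blindly, with growing speed, towards a guess $z$ of the minimizer. We shall see that this either yields a large decrease or reveals how to improve the guess.

\begin{algorithm}[H]
\begin{enumerate}
\item For $i=1,\dots,m$, set $\tau_i=i^2\delta/256$ and $w_i=(1-\tau_i)w_0+\tau_iz$, and call Align$(w_{i-1},w_i)$. If a call aborts, return at once.
\item If $\hat w_m\ne x$, poll $\hat w_m$. If this poll fails, call Reflect$(\hat w_m-x)$.
\end{enumerate}
\caption{Advance$(z,m)$, called right after Initialize$(\delta)$}
\end{algorithm}

\begin{algorithm}[H]
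For $i=2,\dots,\lceil\log_2Q\rceil$, run the following \emph{phase} with $\delta=\max\{2^{-i},1/Q\}$.
\begin{enumerate}
\item Set $J_1=9/\sqrt\delta$, $J_2=3n\ln(16/\delta)$, $J=\lceil\min\{J_1,J_2\}\rceil$ and $m=\lceil(J\delta)^{-1/2}\rceil$. Set $z=x$ and $S=B(x,2)$.
\item Perform $1100J$ \emph{rounds}. In each, call Initialize$(\delta)$, and end the phase if it halts.
\begin{itemize}
\item If $\ve{\hat g}{\bar x-z}>2\delta/3$, call Advance$(z,m)$.
\item Otherwise (a \emph{cutting round}), call Advance$(z,0)$ and update $z$. If $J_1\le J_2$, replace $z$ by the projection of $z-\delta\hat g/(4\|\hat g\|^2)$ onto $S$. If $J_1>J_2$, replace $S$ by $\{w\in S:\ve{\hat g}{z-w}\ge0\}$, and then $z$ by the centroid of $S$.
\end{itemize}
\end{enumerate}
\caption{Opportunistic direct search (ODS)}
\end{algorithm}

ODS polls every trial point that it evaluates, so it is indeed opportunistic.

\section{Complexity analysis}\label{sec:main}

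\subsection{Key lemmas}

The analysis of ADS rests on the fact that Nesterov's iterates are joined by a chain of balls which essentially lie in their initial level set.

\begin{lem}\label{lem:ads}
If ADS does not stop in Step 1, then no call of Align aborts, the last poll is successful, and $f(\hat u^N)-f^*\le\delta$.
\end{lem}

\begin{proof}
Steps 2 and 3 call Align at most $4nN\le1/\eta-2$ times. As long as all boxes lie in $X'\eqdef\{w:f(w)\le f(u^0)+\eta^2\}\subset X$, the incumbents before the last poll therefore have value at least $f(\bar x)-\eta^7$. By Lemma~\ref{lem:init}(iii), this exceeds all values on $X'$ by at least $\delta^2/20$. So no call whose box lies in $X'$ aborts.

Let $E_k=f(u^k)+\frac12\|y^k-u^k\|^2$. We show by induction that all boxes used before iteration $k$ lie in $X'$, and that
\begin{equation}\label{eq:ind}
E_k\le f(u^0)+4k\eta^3,\qquad f\le f(u^0)+8k\eta^3\ \text{ on }\Bx(u^k,y^k).
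\end{equation}
This is clear for $k=0$. Assume it for some $k<N$. Since $8N\eta^3+2\eta^4\le\eta^2$, the set $X'$ contains $\Bx(u^k,y^k)$ and the segments $[y^k,y^k+\eta^4e_j]$. Each reading has error at most $2\sqrt nh$, so
\[\|g^k-\nabla f(y^k)\|\le\sqrt n\left(\eta^4/2+4\sqrt n\eta^5\right)\le\eta^3.\]
For all $w$ and $z$, smoothness and convexity give $f(w)\le f(z)+\ve{\nabla f(y^k)}{w-z}+\frac12\|w-y^k\|^2$. Replacing the gradient by $g^k=y^k-u^{k+1}$, we obtain
\begin{equation}\label{eq:three}
f(w)\le f(z)+\tfrac12\|z-y^k\|^2-\tfrac12\|z-u^{k+1}\|^2+\tfrac12\|w-u^{k+1}\|^2+\eta^3\|w-z\|.
\end{equation}
Take $z=u^k$, and let $r=\|u^{k+1}-u^k\|\le\|y^k-u^k\|+\|g^k\|\le4$. Since $\|y^{k+1}-u^{k+1}\|\le r$, the choice $w=u^{k+1}$ gives $E_{k+1}\le E_k+4\eta^3$. For every $w\in B(u^{k+1},r)$, \eqref{eq:three} gives $f(w)\le E_k+8\eta^3$. By \eqref{eq:box}, this ball contains $\Bx(u^k,u^{k+1})$ and $\Bx(u^{k+1},y^{k+1})$. This completes the induction, and \eqref{eq:ind} with $k=N$ covers Step 3.

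It remains to estimate $r_k\eqdef f(u^k)-f^*$. Let $t_k=(k+2)/2$ and $v^k=t_ky^k-(t_k-1)u^k$. Then $v^0=u^0$ and $v^{k+1}=t_ku^{k+1}-(t_k-1)u^k$. Apply \eqref{eq:three} with $w=u^{k+1}$ and $z=(1-1/t_k)u^k+x_*/t_k$, both of which lie in $X$. By convexity,
\[t_k^2r_{k+1}\le(t_k^2-t_k)r_k+\tfrac12\|v^k-x_*\|^2-\tfrac12\|v^{k+1}-x_*\|^2+2\eta^3t_k^2 .\]
Since $t_0=1$ and $t_k^2-t_k\le t_{k-1}^2$, summation yields $r_N\le2/(N+1)^2+2N\eta^3\le\delta/2+\eta^2$. Finally, $f(\hat u^N)\le f(u^N)+2\sqrt nh\le f^*+\delta$. The last poll has stepsize at most $2$ and decreases $f$ by at least $\delta^2/20-2\sqrt nh\ge4c$, so it is successful.
\end{proof}

The next lemma is the dichotomy behind ODS.

\begin{lem}\label{lem:adv}
Let $\|z-x_*\|\le3$ and $0\le m\le2/\sqrt\delta$. Then Advance$(z,m)$ uses $O((m+1)n\Lambda^2)$ evaluations. Let $p$ be its last incumbent. If $m=0$ or $M(p,z)\ge\delta/2$, then
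\[f(\bar x)-f(p)\ge\frac{\|\hat g\|^2}5+\frac{m^2\delta^2}{1024}.\]
\end{lem}

\begin{proof}
Put $\tau_0=0$. We have $\tau_i\le1/2$ and $\|z-w_0\|\le4$. Hence $\|w_i-w_{i-1}\|\le i\delta/32$, that is,
\begin{equation}\label{eq:speed}
\|w_i-w_{i-1}\|^2\le\tau_i\delta/4 .
\end{equation}
All boxes thus lie in $B(x_*,4)$, and the cost follows from Lemmas~\ref{lem:reflect} and~\ref{lem:align}.

Let $g=\nabla f(\bar x)$, $G=\nabla f(p)$ and $\Gamma=f(\bar x)-f(p)\ge0$. By \eqref{eq:margin} and Lemma~\ref{lem:init}(i),
\[M(p,w_0)=M(p,\bar x)+\ve G{\hat g}\ge-\Gamma-\eta^5+\tfrac12\|G\|^2+\tfrac12\|g\|^2 .\]
Let $0\le i\le m$ and $\|w-w_i\|^2\le\tau_i\delta/4$. Using the hypothesis and the inequality $\|G\|\|w-w_i\|\le\frac14\|G\|^2+\|w-w_i\|^2$, we get
\begin{align}
M(p,w)&\ge(1-\tau_i)M(p,w_0)+\tau_i\delta/2-\|G\|\|w-w_i\|\notag\\
&\ge-\Gamma-\eta^5+\tfrac14\|g\|^2+\tau_i\delta/4 .\label{eq:tube}
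\end{align}

Suppose that the $i$th call of Align aborts. Then $\Gamma\le(m+2)\eta^8\le\eta^7$, and $M(p,w)\le\eta^8$ for some $w\in\Bx(w_{i-1},w_i)$. By \eqref{eq:box} and \eqref{eq:speed}, inequality \eqref{eq:tube} applies to this $w$. Since $\|g\|\ge0.49\delta$, we have a contradiction.

So Step 2 is reached. There either $p=\hat w_m$, or $\hat w_m$ fails and a reflection follows. In the latter case $\hat w_m$ lies beyond $p$, because $\{\alpha\ge0:\varphi(\alpha)\le0\}$ is an interval containing $0$. In both cases $M(p,\hat w_m)\le10\eta^{10}$, so $M(p,w_m)\le\eta^8$. Now \eqref{eq:tube} with $w=w_m$ gives
\[\Gamma\ge\tfrac14\|g\|^2-2\eta^5+m^2\delta^2/1024 .\]
The claim follows from $\|g\|\ge0.99\|\hat g\|$ and $\|\hat g\|>\delta/2$.
\end{proof}

\subsection{Convex case}

We can now state the main result, in the original scaling.

\begin{theorem}[Convex case]\label{thm:cvx}
Let $0<\epsilon\le LR^2/4$ and $Q=LR^2/\epsilon$. Under Assumptions~\ref{ass:f} (objective) and~\ref{ass:D} (parameters), ADS and ODS are deterministic poll methods with $|D|=O(n\log(nQ))$, and each ends at an incumbent $x$ with $f(x)-f^*\le\epsilon$.
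\begin{itemize}
\item[(i)] The number of function evaluations made by ADS is
\[O\left(n\sqrt Q\,\log^2(nQ)\right).\]
\item[(ii)] ODS is opportunistic, and the number of its function evaluations is
\[O\left(n\sqrt Q\,\min\left\{Q^{1/4},\sqrt{n\log Q}\right\}\log^2(nQ)\right).\]
\end{itemize}
The hidden constants are absolute.
\end{theorem}

\begin{proof}
Normalize so that $L=R=1$.

(i) The accuracy follows from Lemmas~\ref{lem:init}(ii) and~\ref{lem:ads}. An iteration consists of $n+1$ readings, $2n$ alignments in one coordinate and three general alignments. By Lemma~\ref{lem:align} it costs $O(n\Lambda^2)$ evaluations, and there are $O(\sqrt Q)$ iterations.

(ii) We claim that a phase which starts with $f(x)-f^*\le2\delta$ ends with $f(x)-f^*\le\delta$. As $f(x_0)-f^*\le1/2$, the accuracy then follows by induction. The guess $z$ stays in the initial ball $S$, so $\|z-x_*\|\le3$ and Lemma~\ref{lem:adv} applies in every round.

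Suppose that the claim fails. Then $f(x)-f^*>\delta$ throughout the phase, all $1100J$ rounds are performed, and the total decrease is less than $\delta$. We count three kinds of rounds.

\emph{Cutting rounds.} Let their number be $T$. In each of them,
\begin{equation}\label{eq:cut}
\ve{\hat g}{z-x_*}=\ve{\hat g}{\bar x-x_*}-\ve{\hat g}{\bar x-z}\ge\delta-\eta^5-2\delta/3\ge\delta/4 .
\end{equation}
If $J_1\le J_2$, then by \eqref{eq:cut} the update reduces $\|z-x_*\|^2$, which is initially at most $1$, by at least $\delta^2/(16\|\hat g\|^2)$. Summing over the cutting rounds gives $\sum\|\hat g\|^{-2}\le16/\delta^2$. Lemma~\ref{lem:adv} with $m=0$ gives $\sum\|\hat g\|^2\le5\delta$. By Cauchy--Schwarz, $T^2\le80/\delta$, so $T\le J$.

If $J_1>J_2$, then \eqref{eq:cut} and $\|\hat g\|\le2$ show that $S$ always contains $B(x_*,\delta/8)$. By Gr\"unbaum's theorem \cite{Gru}, each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. Hence $(\delta/16)^n\le(1-1/\mathrm e)^T$, and again $T\le J$.

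\emph{Other rounds ending at $p$ with $M(p,z)\ge\delta/2$.} Each decreases $f$ by at least $m^2\delta^2/1024\ge\delta/(1024J)$, so there are at most $1024J$ of them.

\emph{Other rounds ending at $p$ with $M(p,z)<\delta/2$.} If a further round follows, Lemma~\ref{lem:init}(i) shows that it has $\ve{\hat g}{\bar x-z}\le M(p,z)+5\eta^5\le2\delta/3$, so it is a cutting round. There are thus at most $J+1$ rounds of this kind.

The total is at most $1026J+1<1100J$. This contradiction proves the claim.

Since $J=O(1/\delta)$, a phase costs $O(Jmn\Lambda^2)=O(n\Lambda^2\sqrt{J/\delta})$ evaluations. Bounding $J$ by $\lceil J_1\rceil$, or by $\lceil J_2\rceil$, and summing a geometric series over the phases gives the two terms of the minimum.
\end{proof}

Two remarks are in order.
\begin{itemize}
\item The bound of \cite{KR} is proportional to $|D|/\mu^2$, where $\mu$ is the cosine measure of $D$, and this ratio is always $\Omega(n^2)$ \cite{DVZ}. The ratio does not enter our bounds, because we never wait for all directions to fail.
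\item Only function evaluations are counted, and exact centroids are expensive to compute. With $J=\lceil J_1\rceil$ and the projection update in every phase, ODS needs no centroids and keeps the bound $\tilde O(nQ^{3/4})$.
\end{itemize}

\subsection{Strongly convex case}

Here we restart either method. The set of directions no longer depends on $\epsilon$.

\begin{theorem}[Strongly convex case]\label{thm:str}
Let $f$ be $\lambda$-strongly convex with an $L$-Lipschitz gradient. Let $\Delta\ge f(x_0)-f^*$ and $0<\epsilon<\Delta$, and let Assumption~\ref{ass:D} (parameters) hold with $Q=4\kappa$. For $k=0,1,\dots$, obtain $x^{(k+1)}$ by running ADS or ODS from $x^{(k)}$ with $R^2=2^{1-k}\Delta/\lambda$, where $x^{(0)}=x_0$. Then $f(x^{(k)})-f^*\le2^{-k}\Delta$ for all $k$. In particular, accuracy $\epsilon$ is reached within
\[O\left(n\sqrt\kappa\,\log^2(n\kappa)\left\lceil\log_2\frac\Delta\epsilon\right\rceil\right)\]
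evaluations by ADS. For ODS the bound is multiplied by $\min\{\kappa^{1/4},\sqrt{n\log(4\kappa)}\}$.
\end{theorem}

\begin{proof}
Suppose that $f(x^{(k)})-f^*\le2^{-k}\Delta$. Since $\frac\lambda2\|x-x_*\|^2\le f(x)-f^*$, the level set of $x^{(k)}$ lies in $B(x_*,R)$. Theorem~\ref{thm:cvx} bounds the cost of the run, and shows that its final error is at most $LR^2/Q=2^{-k-1}\Delta$.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

We finish with a narrow valley whose axis is far from the span of any few directions of $D$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $D\subset\R^n$ be any finite nonempty set of unit vectors with $k\eqdef\lfloor n/(5\ln(2|D|))\rfloor\ge1$. Let $0<\lambda\le L$ and $R>0$. There are a $\lambda$-strongly convex quadratic $f$ and a point $x_0$, satisfying Assumption~\ref{ass:f} and $f(x_0)-f^*=\lambda R^2/2$, with the following property. Any sequence of steps from $x_0$ along directions in $D$ which never increases $f$ and reaches $f(x)-f^*\le\lambda R^2/8$ has at least $k(\sqrt\kappa/4-1)$ steps.
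\end{theorem}

\begin{proof}
Let $u$ be a normalized standard Gaussian vector, and let $P_V$ be the orthogonal projection onto a subspace $V$ of dimension $j\le k$. With independent $Y\sim\chi^2_j$ and $Z\sim\chi^2_{n-j}$,
\[\Pr\left(\|P_Vu\|^2>\tfrac12\right)=\Pr(Y>Z)\le\mathbb E\,\mathrm e^{(Y-Z)/4}=3^{j/2}(2/3)^{n/2}<2^k\mathrm e^{-n/5}.\]
There are $|D|^k$ tuples of $k$ directions, and $(2|D|)^k\mathrm e^{-n/5}\le1$. So we can fix a unit vector $u$ such that $\ve uv^2\le\|v\|^2/2$ whenever $v$ is a linear combination of at most $k$ directions. Equivalently, $|\ve uv|\le\|Pv\|$ for such $v$, where $P$ projects onto $u^\perp$. Define
\[f(x)=\frac\lambda2\ve ux^2+\frac L2\|Px\|^2,\qquad x_0=Ru .\]
Every $x$ with $f(x)\le f(x_0)$ has $\|x\|\le R$ and $\|Px\|\le R/\sqrt\kappa$. Hence any block of at most $k$ consecutive steps changes $\ve ux$ by at most $2R/\sqrt\kappa$. The target requires $\ve ux\le R/2$, so the number $N$ of steps satisfies $\lceil N/k\rceil\ge\sqrt\kappa/4$.
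\end{proof}

The example has three consequences.
\begin{itemize}
\item Taking $\lambda=8\epsilon/R^2$ gives $\kappa=Q/8$, and hence the bound $\Omega(n\sqrt Q/\log(2|D|))$ for $Q\ge512$. In this range, and whenever $k\ge1$, no poll method improves on Theorem~\ref{thm:cvx}(i) by more than a factor $O(\log^2(nQ)\log(2|D|))$. This includes methods which choose from $D$ at random. In Theorem~\ref{thm:str} the factor $n\sqrt\kappa$ is optimal in the same sense; we do not claim this for the factor $\log(\Delta/\epsilon)$.
\item Stepsizes must be allowed to grow. We have $f(x_0+\alpha d)-f(x_0)\ge L\alpha^2/4-\lambda R\alpha$, so the first accepted step has $\alpha\le4R/\kappa$. A method whose stepsizes never increase, such as SDS, therefore needs at least $\kappa/8$ steps.
\item The forcing constant must be small. The accepted stepsizes satisfy $\sum\alpha_i\ge R/2$ and $c\sum\alpha_i^2\le\lambda R^2/2$, so $N\ge c/(2\lambda)$. The choice $c=L/2$, which optimizes the bounds for SDS, thus rules out acceleration.
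\end{itemize}

\section{Conclusion}\label{sec:concl}

Fixed directions, monotonicity and the absence of a search step do not prevent acceleration. With $\tilde O(n)$ sparse directions, deterministic direct search solves smooth convex problems in $\tilde O(n\sqrt{LR^2/\epsilon})$ evaluations, and strongly convex problems in $\tilde O(n\sqrt\kappa\log(1/\epsilon))$ evaluations. We do not know whether $D_+$ alone admits acceleration, or whether an opportunistic method can match the bound of ADS.

\end{document}
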